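# A Short Proof of the Convex Characterization of Bounded Distortion Harmonic Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded distortion harmonic mappings of a simply-connected planar domain form a nonconvex space. Levi and Weber showed that a change of variables puts this space in one-to-one correspondence with a convex one. Their statement presupposes that $|f_z|$ extends continuously to the boundary, and their proof uses four lemmas and a separate distortion theorem of Chen and Weber. We give a proof that needs none of these five results. The three distortion bounds are instances of a single inequality, $|a|+|b|\le|c|$, which passes from the boundary to the interior by the maximum modulus principle for one quotient. A second quotient gives uniqueness. The only other non-elementary input is the classical solvability of the Dirichlet problem, which already enters the definition of the inverse operator. On domains other than the whole plane, the same argument dispenses with boundary continuity if boundary values are read almost everywhere.

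**Keywords:** harmonic mappings, bounded distortion, convexity, maximum modulus principle

## 1 Introduction

Bounds on the distortion of a mapping are easy to state but hard to optimize under, because they are not convex. For planar harmonic mappings $f=\Phi+\overline\Psi$, with $\Phi$ and $\Psi$ holomorphic, Levi and Weber [2016] removed this obstacle. They keep $\Psi$ and replace $\Phi$ by the boundary values of $|\Phi'|$, taken to be continuous, together with a rotation and a translation. The bounds then become convex. Their main result (Theorem 7) states that on a simply-connected domain this change of variables is a bijection.

The substance of the theorem is that bounds imposed only on the boundary persist inside, and the delicate one is the lower bound $\sigma\le|\Phi'|-|\Psi'|$. A small example shows both the difficulty and the remedy. On the unit disk, take $\Psi=0$ and $\sigma=1$. The derivative $\Phi'(z)=z$ obeys the bound on the circle and violates it at every interior point. If $\Phi'$ has no zeros, however, we may divide by it. The bound then reads $|\sigma/\Phi'|\le1$, and the maximum modulus principle applies.

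This remedy survives the presence of $\Psi$. For zero-free $\Phi'$, the lower bound says exactly that
$$
\left|\frac{\Psi'+\lambda\sigma}{\Phi'}\right|\le1\qquad\text{for every constant }\lambda\text{ with }|\lambda|=1,
$$
and each of these quotients is holomorphic. The other two bounds have the same form, and uniqueness is also a statement about a quotient. The resulting proof is given in full in Appendix A.

## 2 Related Work

The theorem, the spaces and the reconstruction formula are due to [Levi and Weber 2016]. That work builds on the parameterization of conformal mappings in [Weber and Gotsman 2010]. Recovering a zero-free holomorphic function from its boundary modulus is the classical construction of an outer function [Rudin 1987, Chapter 17].

Levi and Weber prove injectivity in their Lemmas 11–13, using holomorphic logarithms and the uniqueness of harmonic extensions and conjugates. Their Lemma 14 proves surjectivity, and delegates the passage from boundary to interior to Theorem 4 of [Chen and Weber 2015]. That theorem was later generalized to multiply-connected domains [Chen and Weber 2017].

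The Chen–Weber theorem is the closest antecedent of our Lemma 7. As we recall its proof, which we have not rechecked, it treats the three bounds separately with the help of subharmonic functions. Dividing the lower bound by $|f_z|$ is not our idea. We recall it from that proof, and it appears in [Levi and Weber 2016, Equation (20c)], where it serves to exhibit convexity.

Aligning two holomorphic functions at a point by a unimodular constant is a standard device. It is the simplest case of the proof of the maximum principle for norms by a norming functional; see [Condori 2020, Theorem 2]. The related families $\Phi+\lambda\Psi$ are familiar in the theory of harmonic mappings [Clunie and Sheil-Small 1984]. Our contribution is to put all three bounds in one form, so that this device replaces the distortion theorem, and to obtain injectivity from the same principle.

## 3 Background

Throughout, $\Omega\subseteq\mathbb C$ is a simply-connected domain and $z_0\in\Omega$ is fixed. The closure $\overline\Omega$ and the boundary $\partial\Omega$ are taken in the Riemann sphere, which makes no difference when $\Omega$ is bounded. No smoothness of $\partial\Omega$ is assumed.

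**Harmonic mappings.** On $\Omega$, holomorphic functions have antiderivatives and real harmonic functions have harmonic conjugates. The harmonic mappings are exactly the sums
$$
f=\Phi+\overline\Psi,\qquad \Phi,\Psi\text{ holomorphic},\qquad \Psi(z_0)=0, \tag{1}
$$
and $f$ determines $\Phi$ and $\Psi$ [Duren 2004, Section 1.2]. We have $f_z=\Phi'$ and $f_{\bar z}=\overline{\Psi'}$.

**Boundary values.** For a holomorphic function $a$ and $w\in\partial\Omega$, we write
$$
|a|(w)=\limsup_{\Omega\ni z\to w}|a(z)|.
$$
This is the ordinary boundary value whenever $|a|$ extends continuously.

**Two classical facts.**

**(M)** *Maximum modulus principle.* If $q$ is holomorphic in $\Omega$ and $|q|\le1$ on $\partial\Omega$, then $|q|\le1$ in $\Omega$. If equality holds at an interior point, then $q$ is constant [Conway 1978, Section VI.1].

**(D)** *Dirichlet problem.* Every continuous real function on $\partial\Omega$ has a continuous extension to $\overline\Omega$ that is harmonic in $\Omega$ [Ransford 1995, Sections 4.1–4.2]. For $\Omega=\mathbb C$ the boundary is one point, and a constant will do.

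## 4 Convex Harmonic Characterization

Fix constants $0\le k<1$ and $0<\sigma\le\Sigma<\infty$. The definitions below are those of [Levi and Weber 2016], with the boundary conventions made explicit.

**Definition 1 ($\mathcal{BD}$ space).** A harmonic mapping (1) has *bounded distortion* if
$$
|\Psi'|\le k|\Phi'|,\qquad |\Psi'|\le\Sigma-|\Phi'|,\qquad |\Psi'|\le|\Phi'|-\sigma \tag{2}
$$
throughout $\Omega$. The space $\mathcal{BD}$ consists of such mappings, with the understanding that $|\Phi'|$ extends continuously to $\overline\Omega$.

The inequalities bound the dilatation by $k$ and confine the singular values $|\Phi'|\pm|\Psi'|$ to $[\sigma,\Sigma]$. Continuity of $|\Phi'|$ is implicit in the original statement, which uses its boundary values as a continuous function. Section 5 shows that the statement needs this convention, and also covers the mappings that it leaves out.

**Definition 2 ($\mathcal H$ space).** The space $\mathcal H$ consists of the tuples $h=(\Psi,r,\theta,d)$ in which $\Psi$ is holomorphic in $\Omega$ with $\Psi(z_0)=0$, the function $r:\partial\Omega\to\mathbb R$ is continuous, $\theta\in(-\pi,\pi]$, $d\in\mathbb C$, and
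$$
|\Psi'|\le kr,\qquad |\Psi'|\le\Sigma-r,\qquad |\Psi'|\le r-\sigma\qquad\text{on }\partial\Omega. \tag{3}
$$

**Proposition 3 (Convexity).** *$\mathcal H$ is convex.*

*Proof.* At each boundary point, the left sides of (3) are convex in $\Psi$ by the triangle inequality, and the right sides are affine in $r$. The other requirements are preserved by convex combinations. ∎

**Definition 4.** For $f\in\mathcal{BD}$, let
$$
\mathcal F(f)=\Big(\Psi,\ |\Phi'|\big|_{\partial\Omega},\ \operatorname{Arg}\Phi'(z_0),\ f(z_0)\Big).
$$

The argument is defined because $|\Phi'|\ge\sigma$. Taking upper limits in (2) at a boundary point gives (3), so $\mathcal F(f)\in\mathcal H$.

**Theorem 5 (Levi and Weber).** *$\mathcal F:\mathcal{BD}\to\mathcal H$ is a bijection. Its inverse sends $(\Psi,r,\theta,d)$ to $f=\Phi+\overline\Psi$, with*
$$
\Phi(z)=d+\int_{z_0}^{z}e^{u(\zeta)+iv(\zeta)}\,d\zeta, \tag{4}
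$$
*where $u$ is the harmonic extension of $\ln r$ and $v$ is its conjugate with $v(z_0)=\theta$.*

The proof is in Appendix A. One may prefer to require that $\Psi'$, or $|\Psi'|$, be continuous up to the boundary in both spaces. That version follows by restriction, since $\mathcal F$ leaves $\Psi$ unchanged.

## 5 Characterization Without Boundary Continuity

This section is not needed for Theorem 5. When $\sigma<\Sigma$, the inequalities (2) alone do not produce a continuous $r$. On the unit disk $\mathbb D$, take $\Psi=0$ and
$$
\Phi'(z)=\frac{\Sigma+\sigma}{2}+\frac{\Sigma-\sigma}{2}\exp\frac{z+1}{z-1}.
$$
The exponential has modulus less than $1$ in $\mathbb D$, so (2) holds. At $z=e^{it}\ne1$ it equals $e^{-i\cot(t/2)}$. Hence the boundary modulus of $\Phi'$ takes both values $\sigma$ and $\Sigma$ arbitrarily close to $z=1$. To include such mappings, one must allow discontinuous $r$.

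Let $\Omega\ne\mathbb C$ and fix a conformal bijection $\varphi:\mathbb D\to\Omega$. (For $\Omega=\mathbb C$, Liouville's theorem makes $\Phi'$ constant, so Theorem 5 already covers every mapping satisfying (2).) For $w$ on the unit circle $\mathbb T$, write $a^*(w)=\lim_{t\uparrow1}a(\varphi(tw))$. We use Fatou's theorem in the following form [Rudin 1987, Chapter 11].

**(F)** If $a$ is bounded and harmonic in $\Omega$, then $a^*$ exists almost everywhere and $\sup_\Omega|a|=\|a^*\|_\infty$. Every real function in $L^\infty(\mathbb T)$ equals $u^*$ for some bounded real harmonic $u$.

Let $\mathcal{BD}_*$ be the set of all harmonic mappings satisfying (2). Define $\mathcal H_*$ as in Definition 2, but with $\Psi'$ bounded, with $r$ a real element of $L^\infty(\mathbb T)$, and with (3) required of $|(\Psi')^*|$ almost everywhere. This space is convex by the proof of Proposition 3.

**Theorem 6.** *For simply-connected $\Omega\ne\mathbb C$, the operator*
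$$
f\mapsto\big(\Psi,\ |(\Phi')^*|,\ \operatorname{Arg}\Phi'(z_0),\ f(z_0)\big)
$$
*is a bijection from $\mathcal{BD}_*$ onto $\mathcal H_*$.*

See Appendix B for the proof.

## 6 Summary and Discussion

Once the candidate inverse (4) is written down, the correspondence follows from the maximum modulus principle for two kinds of quotient. The first, $(a+\lambda b)/c$, does the work of the Chen–Weber theorem for all three bounds at once. The second, the ratio of two candidates for $\Phi'$, does the work of the three lemmas on injectivity. The proof uses no subharmonic functions and no branches of the complex logarithm. It has no case distinctions, even for $k=0$ or $\sigma=\Sigma$, and it never needs boundary values of the conjugate $v$.

**Limitations.** The tools are classical and the construction of the inverse is that of Levi and Weber. The simplification lies in verifying that it is the inverse. The theorems assume that the constraints hold on the whole boundary, or almost everywhere on it, and they say nothing about constraints enforced at finitely many samples.

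**Future work.** Lemma 7 does not use simple connectivity, but formula (4) does. On a domain with holes, the periods of the conjugate and of the integral impose further conditions. It would be useful to know whether some choice of variables makes those conditions convex too.

## A The Bijection: Proof of Theorem 5

We must show that every $h\in\mathcal H$ has exactly one preimage in $\mathcal{BD}$, given by (4). One lemma suffices.

**Lemma 7.** *Let $a,b,c$ be holomorphic in $\Omega$. Suppose that $|b|$ and $|c|$ extend to continuous real functions on $\overline\Omega$, with $|c|>0$ there. If $|a|+|b|\le|c|$ on $\partial\Omega$, then the same holds in $\Omega$.*

*Proof.* Fix $p\in\Omega$ and choose a constant $\lambda$ with $|\lambda|=1$ and $|a(p)+\lambda b(p)|=|a(p)|+|b(p)|$. The quotient $q=(a+\lambda b)/c$ is holomorphic, and $|q|\le(|a|+|b|)/|c|\le1$ on $\partial\Omega$. By (M), $|q(p)|\le1$, which is the claim at $p$. ∎

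*Proof of Theorem 5.* Let $h=(\Psi,r,\theta,d)\in\mathcal H$.

*Existence.* By (3), $r\ge\sigma>0$, so (D) provides a harmonic extension $u$ of $\ln r$. Define $\Phi$ by (4) and put $f=\Phi+\overline\Psi$. Then $|\Phi'|=e^u$ is continuous and positive on $\overline\Omega$ and equals $r$ on $\partial\Omega$. Thus (3) says that
$$
|\Psi'|+|(1-k)\Phi'|\le|\Phi'|,\qquad |\Psi'|+|\Phi'|\le\Sigma,\qquad |\Psi'|+\sigma\le|\Phi'| \tag{5}
$$
on $\partial\Omega$. Apply Lemma 7 with $a=\Psi'$ and
$$
(b,c)=\big((1-k)\Phi',\,\Phi'\big),\quad(\Phi',\,\Sigma),\quad(\sigma,\,\Phi').
$$
It gives (5) in $\Omega$, which is (2). Hence $f\in\mathcal{BD}$. Since $\operatorname{Arg}\Phi'(z_0)=\theta$ and $f(z_0)=d$, we have $\mathcal F(f)=h$.

*Uniqueness.* Any preimage of $h$ has the form $\Gamma+\overline\Psi$, with $\Gamma$ holomorphic and $|\Gamma'|\ge\sigma$. Both $q=\Gamma'/\Phi'$ and $1/q$ are holomorphic, with boundary modulus $r/r=1$. By (M), $|q|\equiv1$ and $q$ is constant. The constant is $1$, because $\Gamma'(z_0)$ and $\Phi'(z_0)$ both have argument $\theta$. Finally, $\Gamma(z_0)=d=\Phi(z_0)$, so $\Gamma=\Phi$. ∎

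## B Measurable Boundary Data: Proof of Theorem 6

By (F), a bounded holomorphic $q$ with $|q^*|\le1$ almost everywhere satisfies $|q|\le1$ in $\Omega$. So the proof of Lemma 7 also applies when $a,b,c,1/c$ are bounded and holomorphic and $|a^*|+|b^*|\le|c^*|$ almost everywhere.

For $f\in\mathcal{BD}_*$, (2) gives $|\Psi'|\le\Sigma$ and $\sigma\le|\Phi'|\le\Sigma$. Taking radial limits in (2) shows that the image of $f$ lies in $\mathcal H_*$.

Conversely, let $h\in\mathcal H_*$. Then $\sigma\le r\le\Sigma$ almost everywhere, so (F) provides a bounded real harmonic $u$ with $u^*=\ln r$. Define $\Phi$ by (4). Both $\Phi'$ and $1/\Phi'$ are bounded, and $|(\Phi')^*|=r$ almost everywhere. The same three applications of Lemma 7 give (5) in $\Omega$, so $\Phi+\overline\Psi$ is a preimage of $h$ in $\mathcal{BD}_*$.

If $\Gamma+\overline\Psi$ is another preimage, then $q=\Gamma'/\Phi'$ and $1/q$ are bounded and holomorphic, with $|q^*|=1$ almost everywhere. Hence $|q|\equiv1$ and $q$ is constant. The values of $\theta$ and $d$ give $\Gamma=\Phi$ as before. ∎
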